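# Learning Balls of Strings with Few Correction Queries to a Random Corpus

Claude

*Autonomous unpublished manuscript*

**Abstract.** A correction query returns a string of the target language that is closest to the query in edit distance. Becerra-Bonache, de la Higuera, Janodet and Tantini identified balls of strings with a linear number of such queries, and asked how to learn from an imperfect Oracle whose errors cannot be voted away. We study an Oracle who knows only a uniformly random corpus drawn from the ball and answers with its nearest entry. Fix the alphabet, and let the centre have length $n$ and the radius $r\ge1$ be polynomial in $n$. If ties go to the first entry, every such ball is identified exactly, with high probability, by $O(\log n)$ queries. The corpus need only be a fraction $\binom{n+r}{r}^{-c}$ of the ball, for a constant $c>0$. Over two letters this is optimal up to the value of $c$. If ties are broken maliciously, a smaller corpus can help the Learner. Over two letters and for $r=4n$, an Oracle who knows the whole ball can force $\Omega(\sqrt n/\log n)$ queries, whereas $O(\log^3 n)$ suffice with high probability when her corpus is a fraction $2^{-n/20}$ of it.

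**Keywords:** Grammatical Inference, Correction Queries, Imperfect Oracles, Edit Distance, Balls of Strings.

## 1 Introduction

How many correct phrases has your spelling checker never seen? Almost all of them. It has read a finite amount of text, and it repairs your typing with something close that it found there. When it overlooks the best repair, asking again is pointless: it will overlook it again. Can such a teacher convey a language exactly, and in a short conversation?

Becerra-Bonache, de la Higuera, Janodet and Tantini [2,3] proposed *correction queries* as a realistic replacement for Angluin's equivalence queries [1]. They proved that a ball of strings with centre $o$ and radius $r$ is identified by $O(|\Sigma|+|o|+r)$ queries to a perfect Oracle. They also set two goals: very few queries, because a human expert tires, and resistance to imperfect answers. The second goal was examined by experiments. Their conclusion asks for a model of inaccuracy that repeated queries cannot defeat, and for algorithms designed for it.

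We address both goals with an Oracle who searches a random corpus. Her answers may be inexact corrections, and she may reject nearly every string of the language. For balls of polynomially bounded radius, and a corpus above an explicit size, we prove two results.

- If she returns the first nearest entry, logarithmically many queries identify the ball with high probability (Theorem 3). The centre is arbitrary; only the corpus is random.
- If she chooses among the nearest entries maliciously, and her corpus has $p\le 1/2$ times the size of the ball, then $1+r/\log(1/p)$ queries suffice up to polylogarithmic factors (Theorem 4). This bound improves as she knows less, and it can be exponentially below what is possible against a perfect Oracle (Corollary 1).

Several earlier works are close. A logarithmic bound is reported in [2, Sect. 6] for a different distance, with cheaper substitutions. Strings have been reconstructed from subsequence queries [5] and from numerical distance queries [4]; for the latter, counting gives a lower bound of $\Omega(n/\log n)$. The adaptive algorithm of [4] finds the pattern of runs and then their lengths. Our coordinates are of that kind, but each answer informs us about many runs at once. Greedy embeddings in a periodic string are familiar from DNA synthesis [8]. Reconstruction from noisy copies that the Learner does not choose is studied in [6,7], and a generalisation of correction queries in [11].

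Sect. 2 turns part of a ball into a set of integer vectors. Sect. 3 defines the Oracles and proves two limits on learning. Sect. 4 gives the logarithmic algorithm. Sect. 5 treats malicious ties and the Approximate Oracle of [2]. We conclude in Sect. 6.

## 2 On Balls of Strings as Sets of Vectors

Fix an alphabet $\Sigma=\{a_1,\dots,a_q\}$ with $q\ge2$. Constants in $O(\cdot)$ depend only on $q$, and $\log$ is in base 2. We write $x\preceq w$ if $x$ is a subsequence of $w$, and $|x|_c$ for the number of letters $c$ in $x$. The edit distance $d$ is the least number of insertions, deletions and substitutions that turn one string into another. Counting insertions gives a standard fact.

**Proposition 1.** *We have $d(x,w)\ge|w|-|x|$, with equality iff $x\preceq w$.*

The target is the ball $B=B_r(o)=\{z:d(o,z)\le r\}$. Throughout, $n=|o|\ge1$ and $m=n+r$. By Prop. 1, the strings of $B$ have length between $n-r$ and $m$, and the longest ones form the *upper border* [2]
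$$B^{\max}=\{z: |z|=m,\ o\preceq z\}.$$
For a string $w$, let $S(w)=\{z\in B^{\max}:z\preceq w\}$.

We now introduce coordinates. Consider *slots* $1,2,3,\dots$ carrying the letters $c_1c_2c_3\dots=a_1\dots a_qa_1\dots a_q\dots$ Choose a letter $b$. The slots carrying $b$ are *wide*, and the others are *narrow*.

**Definition 1.** A *filling* of length $k$ is a vector $y\in\mathbb N^k$ with $y_i\le1$ on narrow slots. It spells the string $\langle y\rangle=c_1^{y_1}\cdots c_k^{y_k}$, of length $|y|=\sum y_i$. The *span* $\mathrm{sp}_b(x)$ is the least length of a filling that spells $x$.

Vectors are compared coordinatewise. The subsequences of $\langle v\rangle$ are the strings $\langle y\rangle$ with $y\le v$. We have $\mathrm{sp}_b(x)\ge|x|-|x|_b$. Appending one letter, or a run of $b$'s, increases the span by at most $q$.

A string generally has many fillings. The ambiguity disappears when there is just enough room for the centre.

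**Lemma 1.** *Let $K=\mathrm{sp}_b(o)$. A string $z\succeq o$ has at most one filling of length $K$, and it can be computed greedily. If $\varphi$ is that of $o$, then a filling $y$ of length $K$ satisfies $o\preceq\langle y\rangle$ iff $\varphi\le y$.*

*Proof.* A filling of $z$ places its letters in slots $e_1\le\dots\le e_\ell$. Let $g_1\le\dots\le g_\ell$ be the placement that always takes the first admissible slot. By periodicity, the least admissible step between two consecutive letters depends only on these letters. Hence $e_1\ge g_1$ and $e_{j+1}-e_j\ge g_{j+1}-g_j$. So $e_j-g_j$ is nonnegative and nondecreasing.

As $o\preceq z$, we have $g_\ell=\mathrm{sp}_b(z)\ge K$. Thus $e_\ell\le K$ forces $e=g$. Finally, $o\preceq\langle y\rangle$ iff some $y'\le y$ spells $o$, and such a $y'$ must be $\varphi$. □

For a filling $v\ge\varphi$ of length $K$, we can therefore identify $S(\langle v\rangle)$ with
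$$S(v)=\{y:\varphi\le y\le v,\ |y|=m\}.$$
We call $v_i-\varphi_i$ the *surplus* of $v$ in slot $i$.

For example, let $\Sigma=\{a,b\}$, $o=abbaa$ and $r=2$. Then $\varphi=(1,2,1,0,1)$, and $S(ab^7ab^7a)=\{abbbbaa,\ abbbaba,\ abbabba\}$. These are the three ways of sharing two units of surplus between two wide slots.

For a set $A$ of wide slots, let $u[A]$ be the filling equal to $m$ on $A$ and to $u$ elsewhere. We say that the slots of $A$ are *open*. They draw surplus away from the other slots.

**Lemma 2.** *Let $u\ge\varphi$ and $A\ne\emptyset$. Then $|S(u[A])|\ge\binom{r+|A|-1}{r}$. If $y$ is uniform in $S(u[A])$, then*

1. *$\mathbb E[y_i-\varphi_i]\le(u_i-\varphi_i)/2$ for every $i\notin A$;*
2. *$\mathbb E\prod_{i\notin A}(1+y_i-\varphi_i)\le(3/4)^s\prod_{i\notin A}(1+u_i-\varphi_i)$, where $s$ is the number of slots $i\notin A$ with $u_i>\varphi_i$.*

*Proof.* Let $x$ be the surplus vector of $y$ outside $A$. It lies in the box $\prod_{i\notin A}\{0,\dots,u_i-\varphi_i\}$. A point $x$ of this box has $\binom{r-|x|+|A|-1}{|A|-1}$ completions if $|x|\le r$, and none otherwise. Taking $x=0$ gives the bound on the size.

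The number of completions is nonincreasing in each coordinate. By the Harris–FKG inequality [10], a nondecreasing and a nonincreasing function of independent variables have nonpositive covariance. So the mean of a nondecreasing function of $x$ is at most its mean under the uniform law on the box. Both claims follow, since $1+t/2\le\frac34(1+t)$ for $t\ge1$. □

## 3 Learning Balls from a Corpus

A Learner (he) submits strings to an Oracle (she) and must output $(o,r)$. The *Perfect Oracle* of [2] answers a query $w$ with any string of $B$ nearest to $w$. We regard the answer YES as returning $w$ itself.

No logarithmic bound is possible against her, even if she follows a public order of preference. The proof deletes letters on which short subsequences do not depend, an idea that goes back to Simon's congruence [9].

**Theorem 1.** *Let $\Sigma=\{a,b\}$, $r\ge4n$ and $k=\min(n,\lfloor\sqrt r/2\rfloor)$. There is an order on $\Sigma^*$, depending only on $n$ and $r$, with the following property. If the Perfect Oracle returns the first nearest string in this order, then a Learner who identifies each ball with parameters $n,r$ with probability at least $1/2$ needs $(k-1)/\log(k+1)$ queries in the worst case.*

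*Proof.* Let $F=\{xb^{n-k}:x\in\Sigma^k\}$. We first claim that if $|w|>r$, some letter of $w$ can be deleted so that the distance to every member of $F$ drops by one.

Mark the first $k$ letters of each of the first $2k$ runs of $w$. Also mark its last $n-k$ letters $a$ and its last $n-k$ letters $b$. At most $2k^2+2n\le r$ letters are marked.

Take an optimal alignment of $xb^{n-k}$ with $w$. The letters of $w$ paired with $x$ spell a string of length at most $k$. Replace them by its leftmost embedding, which uses only marked letters. Replace the letters paired with $b^{n-k}$ by the last $a$'s and the last $b$'s of $w$, in the same numbers. The cost is unchanged, and all unmarked letters are now unpaired. Deleting any one of them proves the claim.

Order the strings by $\Psi(z)=\sum_{o'\in F}d(o',z)$, then by length, then lexicographically. Let $o\in F$ and $D=d(o,w)-r>0$. A string at distance more than $r$ from $o$ has length more than $r$, so we can apply the claim $D$ times. This gives a string $z$ with
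$$d(z,w)=D,\qquad \Psi(z)=\Psi(w)-D2^k .$$
By the triangle inequality, every string with these two properties is a nearest string of $B$, and no nearest string has a smaller $\Psi$.

So the answer depends only on $w$ and $d(o,w)$. As $F$ has diameter at most $k$, each query has at most $k+1$ possible answers. For fixed coins, $Q$ queries thus identify at most $(k+1)^Q$ of the $2^k$ targets. □

We now define the imperfect Oracle.

**Definition 2.** A *corpus* is a list $z_1,\dots,z_N$ of independent uniform strings of $B$, drawn once and hidden from the Learner. Its *coverage* is $p=N/|B|$. A *Corpus Oracle* answers $w$ with an entry $\mathrm{CQ}(w)$ of the corpus nearest to $w$. She is *Scanning* if she takes the first nearest entry. She is *Malicious* if she may take any of them, knowing the target, the corpus and the Learner's algorithm.

A Scanning Oracle makes the same mistakes forever. For instance, she gives one and the same answer to all the queries $a^k$ with $k\ge m$. The case $N=\infty$ is a Perfect Oracle with a fixed random order of preference. In proofs, we view the corpus as the start of an infinite sequence $z_1,z_2,\dots$

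How small may the coverage be? The relevant quantity is $V=\binom{n+r}{r}$.

**Theorem 2.** *Let $\Sigma=\{a,b\}$ and $r\ge1$, and let $\bar o$ be $o$ with the two letters exchanged. Even a Learner who reads the whole corpus succeeds with probability at most $(1+pV^5)/2$ on one of $B=B_r(o)$ and $\bar B=B_r(\bar o)$.*

*Proof.* The two balls have equal size, so the laws of their corpora are at total variation distance at most $p|B\setminus\bar B|$. We show that $|B\setminus\bar B|\le V^5$.

If $r\le n$, counting edit scripts gives $|B|\le\sum_{j\le r}\binom mj4^j\le8^rV\le V^4$, because $V\ge2^r$.

Let $r\ge n$. A string with at least $2n$ runs contains both centres as subsequences, so it is equally far from both. The other strings of length at most $m$ number at most $\binom{m+2n}{2n}\le(em/n)^{2n}\le(m/n)^{5n}\le V^5$. □

Our Learners are deterministic. They receive only $\Sigma$ and a confidence parameter $0<\delta<1$. Put
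$$T=\Big\lceil\log\frac{16m}{\delta}\Big\rceil,\qquad h=\Big\lfloor\frac n{40q}\Big\rfloor,\qquad\Lambda=\binom{r+h}{r}.$$
From now on we assume
$$T\le h\qquad\text{and}\qquad p\Lambda\ge8T.\tag{H}$$

The function $t\mapsto\sum_{j=1}^r\log(1+t/j)$ is concave and vanishes at 0. Hence $\Lambda\ge V^{h/n}\ge V^{1/(80q)}$ when $h\ge1$. So for $r\ge1$ polynomially bounded in $n$, for $\delta=1/m$ and for $n$ large, (H) holds whenever $p\ge V^{-1/(160q)}$. By Theorem 2, over two letters only the constant in this exponent can be improved.

## 4 Identifying Balls with a Scanning Oracle

The Learner first finds the coordinates of Sect. 2, and then drains the surplus from many slots at once. Lemmas 3 to 6 hold for every Corpus Oracle, however she breaks ties.

Once $m$ is known, let $\mathrm{TEST}(w)$ be true if $\mathrm{CQ}(w)$ has length $m$ and is a subsequence of $w$.

**Lemma 3.** *If the corpus meets $S(w)$, then its entries nearest to $w$ are exactly those in $S(w)$. Consequently, $\mathrm{TEST}(w)$ is true iff the corpus meets $S(w)$.*

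*Proof.* By Prop. 1, every $z\in B$ has $d(z,w)\ge|w|-m$, with equality iff $z\in S(w)$. □

To find $m$, the Learner submits $(a_1\dots a_q)^k$ for $k=k_0,2k_0,4k_0,\dots$, where $k_0=8\lceil\log(16/\delta)\rceil$. He stops when the answer has length at most $k/8$, and returns that length.

**Lemma 4.** *The probability that this search stops at some $k<m$ is at most $\delta/16$. If it does not, and the corpus meets $B^{\max}$, it returns $m$ after $O(\log m)$ queries.*

*Proof.* Every string of length at most $k$ is a subsequence of the query. For $k\ge m$, the answer therefore has length $m$ by Lemma 3. This gives the second claim.

Suppose that the search stops at $k<m$. Then $n-r\le k/8$. No entry has length in $(k/8,k]$, since it would be nearer than the answer. So the first $z_i$ of length at most $k$ has length at most $k/8$.

Let $j=\max(0,\lceil(n-r+k)/2\rceil)$. Then $j\le n$ and $j\le9k/16+1/2$. The first $j$ letters of $o$, followed by any $k-j$ letters, form a string within distance $(n-j)+(k-j)\le r$ of $o$. Thus $B$ has at least $q^{7k/16-1/2}$ strings of length $k$, and fewer than $q^{k/8+1}$ of length at most $k/8$.

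The probability of stopping at $k$ is therefore at most $q^{3/2-5k/16}\le2^{1-k/4}$. The sum over $k$ is at most $\delta/16$. □

Next comes the choice of the wide letter. Call $b\in\{a_1,a_2\}$ *suitable* if $K=\mathrm{sp}_b(o)\ge8hq$. For such a letter, split the $K$ slots into two *halves* after slot $\lfloor K/2\rfloor$. Each half has at least $4h$ wide slots. For a half $P$, let $\Delta_P$ be the set of fillings $y\ge\varphi$ with $|y|=m$ whose surplus lies entirely in the wide slots of $P$. Then $|\Delta_P|\ge\Lambda$.

Let $f_k$ be the filling of length $k$ equal to $m$ on wide slots and to 1 on narrow ones.

**Lemma 5.** *With probability at least $1-\delta/4$, the Learner finds $m$, a suitable letter $b$ and $K=\mathrm{sp}_b(o)$ with $O(\log m)$ queries, and the corpus meets $\Delta_P$ for both halves $P$.*

*Proof.* One of $a_1,a_2$ occurs at most $n/2$ times in $o$. For this letter the span of $o$ is at least $n/2\ge20hq$. So it is suitable, and $|B^{\max}|\ge\Lambda$.

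For $b\in\{a_1,a_2\}$, let
$$G_b=\{z\in B^{\max}:\mathrm{sp}_b(z)\le\mathrm{sp}_b(o)+12hq\}.$$
We claim that $|G_b|\ge\Lambda$. If $r\le12h$, then $G_b=B^{\max}$. Otherwise, take $a\ne b$, and append to $o$ any string of $\{a,b\}^r$ with exactly $2h$ letters $a$. The span grows by at most $(4h+1)q$. Since $r>12h$, we get
$$|G_b|\ge\binom r{2h}\ge\Big(\frac r{2h}\Big)^{2h}\ge\Big(e\Big(1+\frac rh\Big)\Big)^h\ge\Lambda .$$

The corpus misses a fixed set of at least $\Lambda$ strings of $B$ with probability at most $e^{-p\Lambda}\le e^{-8T}$. So, with probability at least $1-\delta/4$, it meets both sets $G_b$ and the sets $\Delta_P$ of every suitable letter, and the search of Lemma 4 returns $m$. Assume this.

For each $b$, a binary search over $k\le qm$ finds the least $k=K'_b$ for which $\mathrm{TEST}(\langle f_k\rangle)$ is true. By Lemma 3, $K'_b$ is the least span of an entry in $B^{\max}$. Hence
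$$\mathrm{sp}_b(o)\le K'_b\le\mathrm{sp}_b(o)+12hq.$$
The Learner chooses the letter $b$ with the larger $K'_b$. Then $K'_b\ge20hq$, so $b$ is suitable. The corpus meets its sets $\Delta_P$, so $K'_b=\mathrm{sp}_b(o)$. □

When the conclusion of Lemma 5 holds, we say that *the preparation succeeds*. Single slots can then be repaired.

**Lemma 6.** *Suppose that the preparation succeeds. There is a procedure $\mathrm{SURPLUS}(u,P)$ which, given a filling $u\ge\varphi$ and a half $P$, makes $O(\log m)$ queries and either reports that $u=\varphi$ on $P$, or returns a slot $i\in P$ with $u_i>\varphi_i$ together with $\varphi_i$. For a given target, letter $b$ and half $P$, its result depends only on the restriction $u|_P$.*

*Proof.* We treat the right half; the left one is symmetric. Take a cut $i\ge\lfloor K/2\rfloor$, and write $o=o'o''$, where $o'$ is spelled by the first $i$ slots of $\varphi$. For a letter $c$, let $U$ be the $m$-th power of the concatenation of all the other letters. We claim that
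$$\mathrm{TEST}\big(\langle f_i\rangle(Uc)^kU\big)\text{ is true}\iff|o''|_c\le k .$$

If $|o''|_c\le k$, the query contains as subsequences all the strings in the set $\Delta$ of the left half. One of them is in the corpus, so the test is true.

Conversely, if the test is true, then $o=x'x''$ with $x'\preceq\langle f_i\rangle$ and $|x''|_c\le k$. If $x'$ were longer than $o'$, then $x''$ would be a suffix of $o''$ and would fit in slots $i+1,\dots,K$. This would give $o$ a second filling, contrary to Lemma 1. So $o''$ is a suffix of $x''$, and the claim follows.

One query thus compares $\sum_{j>i,\,c_j=c}\varphi_j$ with any given number. In particular, it tells whether $u$ has surplus in a slot that carries $c$ and lies after $i$. Try each $c$ at $i=\lfloor K/2\rfloor$. If some surplus is detected, a binary search on $i$ locates a slot containing surplus. Two binary searches on $k$ then give the value of $\varphi$ there, as a difference of two sums. □

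Repairing every slot in this way would be too slow. Lemma 2 offers to halve all the surpluses of one half at once, provided that the answers are uniform. The difficulty is that a Scanning Oracle repeats her last answer as long as it remains a nearest entry. Algorithm 1 excludes that answer while keeping the centre inside the query. Only the first exclusion needs Lemma 6. Each later one is obtained by closing a single open slot.

**Algorithm 1** EXTRACT_HALF

```
Require: m, b, K, a half P
Ensure:  the restriction of φ to P (with high probability)
1: u ← the filling of CQ(⟨f_K⟩)
2: if SURPLUS(u,P) returns (i, φ_i) then u_i ← φ_i else return u|P
3: A ← the wide slots of the other half
4: repeat T times
5:     y ← the filling of CQ(⟨u[A]⟩)
6:     remove from A the least j such that y_j > u_j
7:     u ← min(u,y)
8: return u|P
```

For instance, take $o=abaaa$ and $r=3$, so $m=8$. Write only the wide slots 2, 4 and 6, so that $\varphi=(1,0,0)$. Let $P$ be the right half, and let the first answer be $(1,2,1)$. Line 2 gives $u=(1,2,0)$. The next query is $(8,2,0)$. With a long corpus, its answer is $(2,2,0)$, $(3,1,0)$ or $(4,0,0)$ with equal probability. The mean surplus of slot 4 falls from 2 to 1.

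The full Learner runs the preparation and then Algorithm 1 on each half. He joins the two results into $\varphi$ and returns $(\langle\varphi\rangle,\,m-|\varphi|)$. He gives up if an instruction cannot be executed.

**Theorem 3.** *Assume (H). With probability at least $1-\delta$, the ball $B_r(o)$ is exactly identified from a Scanning Oracle with $O(\log(m/\delta))$ queries, in time polynomial in $m$.*

*Proof.* Fix a suitable letter and a half $P$. Consider the *ideal run* of Algorithm 1, in which SURPLUS gives its correct result and lines 1 and 5 search the infinite sequence $z_1,z_2,\dots$ If this run returns at line 2, it is right. Otherwise, let $S_0=S(f_K)$, and let $S_t$ be the set $S(u[A])$ in round $t$. Let $y^t=z_{\tau_t}$ be the first term of the sequence in $S_t$. By Lemma 3, these are the answers.

*The sets are large and nested.* After line 2, we always have $\varphi\le u$ and $|u|<m$. Since $|y|=m$, some $j$ has $y_j>u_j$, and this $j$ must be open. So line 6 can be executed. At every query $|A|\ge4h-T+1>h$, hence $|S_t|\ge\Lambda$ by Lemma 2.

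The successive queries decrease coordinatewise. Line 2 excludes $y^0$, and closing slot $j$ excludes the current answer. Therefore
$$S_{t+1}\subseteq S_t\setminus\{y^t\}.$$

*The answers are uniform.* The terms $z_1,\dots,z_{\tau_t}$ determine $S_{t+1}$, and by the inclusion above none of them belongs to it. The later terms are independent of them. Given the past, $y^{t+1}$ is thus uniform in $S_{t+1}$.

The slots of $P$ are never open. By Lemma 2(1), their expected total surplus after $T$ rounds is at most $r2^{-T}\le\delta/16$. So the ideal run is wrong with probability at most $\delta/16$.

*The corpus is long enough.* Read the sequence term by term. Each new term is the next answer with conditional probability at least $\Lambda/|B|$. The run needs at most $T+1$ answers. A binomial variable with parameters $N$ and $\Lambda/|B|$ has mean $p\Lambda\ge8T$. By the Chernoff bound, it is at most $T$ with probability at most $e^{-T}\le\delta/16$. This bounds the probability that the ideal run uses a term beyond $z_N$.

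There are at most four choices of letter and half. So, with probability at least $1-\delta/4-4\cdot\delta/8$, the preparation succeeds and all the ideal runs are right and stay within the corpus. The actual runs then coincide with ideal ones. They make $O(\log m+T)$ queries, each of length polynomial in $m$. □

## 5 Learning from Less Obliging Oracles

### 5.1 Against Malicious Ties

A Malicious Oracle can stall Algorithm 1 by choosing an entry that keeps the surplus where it is. But she can only choose among the entries she has. The Learner will therefore open just enough slots for her to have one. We show that she then has too little choice to stall for long.

Let $A_j$ consist of the first $j$ wide slots of the half opposite to $P$.

**Algorithm 2** CORNER_HALF

```
Require: m, b, K, a half P
Ensure:  the restriction of φ to P
1: u ← the filling of CQ(⟨f_K⟩)
2: while SURPLUS(u,P) returns (i, φ_i) do
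3:     u_i ← φ_i
4:     find by binary search the least j ≥ 1 such that TEST(⟨u[A_j]⟩)
5:     y ← the filling of CQ(⟨u[A_j]⟩);  u ← min(u,y)
6: return u|P
```

Suppose that the preparation succeeds. Then the index $j$ exists, because the corpus meets the set $\Delta$ of the opposite half. We always have $u\ge\varphi$, and each round removes some surplus. So the algorithm returns the right result after at most $r$ rounds of $O(\log m)$ queries each. It remains to show that far fewer rounds occur. We may assume $r\ge1$.

Write $j_t$, $v^t=u[A_{j_t}]$ and $y^t$ for the values in round $t$. We use four facts.

- **(a)** The indices $j_t$ are nondecreasing, since a failed test still fails when $u$ decreases.
- **(b)** Outside $A_{j_{t+1}}$, the vector $v^{t+1}$ is $y^t$ with one slot repaired. In particular, $v^{t+1}$ is determined by $y^t$ and $j_{t+1}$.
- **(c)** The answers $y^t$ are distinct, since their total surplus on $P$ strictly decreases.
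- **(d)** Any $t$ given distinct strings all belong to the corpus with probability at most $N^t/|B|^t=p^t$.

In the next two lemmas, fix a suitable letter and a half. The events in their proofs concern only the corpus, so they cover every strategy of the Oracle.

**Lemma 7.** *Let $p\le1/2$. Outside an event of probability at most $2^{-T}$, the number of rounds with $j_t=1$ is $O(1+rT/\log(1/p))$.*

*Proof.* By (a), these rounds come first. Each answer is determined by its surplus outside the single slot of $A_1$. These surplus vectors decrease and have total at most $r$.

A sequence of $t\le r$ such vectors is described by giving, for each of at most $r$ units, its slot and the last round in which it is present. So there are at most $(Kr+1)^r$ sequences. By (c) and (d), the corpus contains such a sequence of $t$ answers with probability at most $(Kr+1)^rp^t$. This is at most $2^{-T}$ once $t\log(1/p)\ge r\log(Kr+1)+T$. □

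**Lemma 8.** *Outside an event of probability at most $2\cdot2^{-T}$, the number of rounds with $j_t\ge2$ is $O(T\log m)$.*

*Proof. Step 1: the queried sets are small.* Let $R=K\ln(m+1)+T$. There are at most $(m+1)^K$ fillings $v\ge\varphi$ with entries at most $m$. So, except with probability $e^{-T}$, the corpus meets $S(v)$ for every such $v$ with $p|S(v)|\ge R$. Assume this.

If line 4 selects $j\ge2$, the test failed at $j-1$. Hence $p|S(u[A_{j-1}])|<R$. Moving all the surplus of the $j$-th open slot to the first one maps $S(u[A_j])$ into $S(u[A_{j-1}])$, with at most $r+1$ preimages for each point. Therefore
$$p\,|S(v^t)|\le W,\qquad\text{where }W=(r+1)R.\tag{1}$$

*Step 2: long stalls do not occur in the corpus.* Define
$$s_t=|\{i\notin A_{j_t}:v^t_i>\varphi_i\}|,\qquad\Phi_t=\prod_{i\notin A_{j_t}}(1+v^t_i-\varphi_i).$$
By (a) and (b), $s_t$ is nonincreasing.

A *$\sigma$-stall* of length $L$ is any sequence $(j_t,v^t,y^t)_{1\le t\le L}$ such that:

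- the $j_t$ are nondecreasing;
- each $v^t\ge\varphi$ has entries at most $m$, and equals $m$ on $A_{j_t}$;
- $y^t\in S(v^t)$, and $v^{t+1}$ follows from $y^t$ and $j_{t+1}$ by rule (b);
- (1) holds and $\sigma\le s_t\le2\sigma$, for all $t$.

This definition does not involve the corpus. By (c), (d) and (1), the probability that all the answers of some $\sigma$-stall are in the corpus is at most
$$\sum_{\text{stalls}}p^L\le W^L\sum_{\text{stalls}}\ \prod_{t=1}^L\frac1{|S(v^t)|}.\tag{2}$$

There are at most $K^L$ choices of $j_1,\dots,j_L$, and then at most $(Km+1)^{2\sigma}$ choices of $v^1$. Fix them. The corresponding part of the last sum is the probability of obtaining a stall when each $y^t$ is drawn *uniformly* from $S(v^t)$.

In this uniform process, put $\Phi'_t=\prod_{i\notin A_{j_t}}(1+y^t_i-\varphi_i)$. As long as the stall continues, Lemma 2(2) bounds the conditional mean of $\Phi'_t$ by $(3/4)^\sigma\Phi_t$. Moreover, $\Phi_{t+1}\le\Phi'_t$ by (b), while $\Phi_1\le(m+1)^{2\sigma}$ and $\Phi'_L\ge1$. Thus
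$$\Pr[\text{stall}]\le\mathbb E\big[\mathbf 1_{\text{stall}}\,\Phi'_L\big]\le(m+1)^{2\sigma}(3/4)^{\sigma L}.$$

With $M=(Km+1)(m+1)$, the quantity (2) is therefore at most $(WK)^LM^{2\sigma}(3/4)^{\sigma L}$. Take
$$\sigma_0=\lceil5\log(WK)\rceil,\qquad L=\lceil10\log M+5T\rceil .$$
Both are $O(T)$. Since $3/4<2^{-2/5}$, for $\sigma\ge\sigma_0$ the bound is at most $M^{2\sigma}2^{-\sigma L/5}\le2^{-\sigma T}$. Its sum over $\sigma=\sigma_0,2\sigma_0,4\sigma_0,\dots$ is at most $2^{-T}$.

*Step 3: counting the rounds.* Outside these events, $s_t$ spends fewer than $L$ of the rounds with $j_t\ge2$ in each range $[\sigma,2\sigma]$. There are $O(\log m)$ ranges. Once $s_t<\sigma_0$, fewer than $\sigma_0$ slots of $P$ have surplus, and each round repairs one of them. □

**Theorem 4.** *Assume (H) and $p\le1/2$. With probability at least $1-\delta$ over the corpus, the ball $B_r(o)$ is exactly identified against every Malicious Oracle, in time polynomial in $m$, with*
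$$O\!\left(\Big(\log m+\frac r{\log(1/p)}\Big)\,\log m\,\log\frac m\delta\right)$$
*queries.*

*Proof.* Run the preparation, then Algorithm 2 on both halves. Apply Lemmas 7 and 8 to the at most four choices of letter and half. The failure probability is at most $\delta/4+12\cdot2^{-T}\le\delta$. Each round costs $O(\log m)$ queries. □

**Corollary 1.** *Let $\Sigma=\{a,b\}$, $r=4n$ and $n$ be large. The Perfect Oracle can force $\Omega(\sqrt n/\log n)$ queries. Against a Malicious Oracle with a corpus of $\lceil2^{-n/20}|B|\rceil$ entries, $O(\log^3n)$ queries suffice with probability at least $1-1/n$.*

*Proof.* The first claim is Theorem 1. For the second, $h=\lfloor n/80\rfloor$ and $\Lambda\ge(r/h)^h\ge2^{n/10-8}$. So (H) holds with $\delta=1/n$. Also $r/\log(1/p)=O(1)$, and Theorem 4 applies. □

### 5.2 Against Independent Errors

The Approximate Oracle of [2] accepts every string of $B$. To any other query she returns a string of $B$, which is a nearest one with probability $\alpha>0$, independently at each call. We assume that $\alpha$ is known and that her exact corrections are uniform among the nearest strings. Her other answers may be any strings of $B$.

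**Corollary 2.** *Under these assumptions, if $T\le h$, the ball is exactly identified with probability at least $1-2\delta$ using $O(\alpha^{-1}T\log(T/\delta))$ queries.*

*Proof.* Run the Learner of Theorem 3. Repeat his $i$-th query $\lceil\alpha^{-1}\ln(2i^2/\delta)\rceil$ times, and keep the first of the closest answers. Except with probability $\sum_i\delta/(2i^2)\le\delta$, this simulates a Perfect Oracle who breaks ties uniformly and independently.

With such an Oracle, $\mathrm{TEST}(w)$ is true iff $S(w)\ne\emptyset$. The search for $m$ cannot stop early, since the proof of Lemma 4 would then exhibit a nearer string of length $k$. So the preparation succeeds. The answers in line 5 of Algorithm 1 are uniform, so by Lemma 2(1) each half is wrong with probability at most $\delta/16$. □

For polynomially bounded radius and fixed $\alpha$ and $\delta$, this is $O(\log n\log\log n)$ queries.

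## 6 Discussion and Conclusion

Under (H), an Oracle who has seen only a random sample of a ball teaches it exactly with logarithmically many queries, if she returns the first nearest entry. If she is malicious, a sparse corpus can deprive her of the choices that make a Perfect Oracle hard to learn from.

These results bear on the three questions that close [2]. The first concerned weighted distances. The proofs of Theorems 3 and 4 use the distance only through Prop. 1 and through upper bounds made of insertions and deletions. Both theorems therefore hold for arbitrary positive substitution costs, unknown to the Learner, provided that insertions and deletions cost 1 and the radius is an integer.

The second and third asked for errors that repetition cannot remove, and for algorithms that take them into account. The Scanning Oracle and Algorithm 1 provide both. We do not claim that this Oracle is Lipschitz continuous, as [2] suggested an Oracle might be.

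Three problems remain. We have no matching lower bound on the number of queries in Theorem 3. Theorem 4 is not polylogarithmic when $r$ is much larger than $n$, and its optimal dependence on $p$ is open. Finally, our corpus is uniform and contains no string outside the language; a real corpus satisfies neither assumption.
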